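# Two neighbors suffice in high dimension: Precision Recall curves of Hölder densities at the minimax exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Precision and recall metrics for generative models are usually computed from $k=3$ or $5$ nearest neighbors, whereas the consistency theory of the whole curve lets $k$ tend to infinity. We ask how much of the curve is contained in the $k$-nearest-neighbor graph for fixed $k$, when only its edges and the real/generated labels are kept. We consider $s$-Hölder densities on $[0,1]^d$, with $s\le1$, whose average is bounded away from zero. The error on the precision at slope $\lambda$ is measured uniformly, with weight $1/(1+\lambda)$.

In every sufficiently large fixed dimension, the answer changes abruptly between $k=1$ and $k=2$. With one neighbor, the curve can be estimated consistently, but no estimator has a polynomial worst-case rate. With two neighbors, a simple estimator attains the rate $n^{-s/(2s+d)}$ up to logarithms, and this exponent is optimal even for estimators that see all coordinates. An absolute constant number of neighbors gives the same rate in every dimension $d\ge2$. The proof rests on a volume growth theorem for the directed nearest-neighbor graph of a Poisson process.

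## 1 Introduction

This article concerns the comparison of a real distribution $P$ with a generated distribution $Q$ on the basis of samples. The Precision Recall (PR) curve of Sajjadi et al. (2018) describes this comparison by separating a lack of fidelity from a lack of diversity. In practice the curve is often replaced by two scalars computed from very few neighbors: $k=3$ in Kynkäänniemi et al. (2019) and $k=5$ in Naeem et al. (2020).

Sykes, Simon and Rabin (2024) recast these scalars as error rates of classifiers and extended them to complete curves. They proved that the curve of the kNN classifier is consistent when $k\to\infty$ and $k/n\to0$, and they advocate $k=\sqrt n$. For that classifier, a growing $k$ cannot be avoided. At fixed $k$, its limiting curve depends on only $k+1$ moments of the posterior probability of being real, and these do not determine the true curve.

This argument concerns one way of using the neighbors. A neighbor search returns a whole graph, in which edges can be followed repeatedly. Following them is not obviously useful. For fixed $k$, a positive fraction of the points lead to dead ends. Moreover, the graph has no edge lengths, so the only evident guarantee that two points are close is a short path between them.

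We make the following contributions, for the Hölder model and the loss of Section 2.1. First, we show that the unweighted 2-nearest-neighbor graph has the same minimax exponent as the complete data set, once the dimension exceeds an absolute constant. In all dimensions $d\ge2$, the same holds for an absolute constant $k$ (Theorem 3.2). Second, we prove the geometric fact behind this: with probability bounded below, $R$ steps in such a graph reach order $R^d$ points (Theorem 3.1). Third, we show that both thresholds are needed. If $k=1$ or $d=1$, no estimator based on the graph has a polynomial rate (Theorem 3.3). Consistent estimation nevertheless remains possible, for every pair of densities (Proposition 3.4).

## 2 Background and related literature

### 2.1 The PR curve and the statistical model

Let $P,Q$ have densities $p,q$ on $\mathbb R^d$. Their PR curve consists of the pairs $(\alpha_\lambda,\beta_\lambda)$, where
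$$\alpha_\lambda=\int\min(\lambda p,q),\qquad \beta_\lambda=\alpha_\lambda/\lambda,\qquad 0<\lambda<\infty .$$

We use the classification model of Simon et al. (2019). The data are $n$ independent copies $(Z_i,U_i)$ of a pair $(Z,U)$. The label $U$ is a fair coin, and $Z\sim P$ if $U=1$, while $Z\sim Q$ if $U=0$. Write $\rho=(p+q)/2$ and $\eta=p/(p+q)$. For $t=1/(1+\lambda)$,
$$\frac{\alpha_\lambda}{1+\lambda}=2A(t),\qquad A(t)=\mathbb E\,g_t(\eta(Z)),\qquad g_t(y)=\min(y,t)-ty. \tag{1}$$

**Loss.** We use
$$\|\hat\alpha-\alpha\|=\sup_{0<\lambda<\infty}\frac{|\hat\alpha_\lambda-\alpha_\lambda|}{1+\lambda}.$$
This controls precision and recall on every compact range of slopes. It does not control the extreme values $\alpha_\infty$ and $\beta_0$.

**Observation.** The directed graph $G_k$ has an edge $i\to j$ when $Z_j$ is one of the $k$ other sample points closest to $Z_i$ in Euclidean distance. A *graph estimator* is a possibly randomized function of $G_k$ and the labels. It sees neither coordinates nor distances.

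**Regularity.** For $0<s\le1$ and $L\ge1$, the class $\mathcal H$ contains the pairs of densities on $[0,1]^d$ such that
$$|p(x)-p(y)|\le L|x-y|^s,\qquad |q(x)-q(y)|\le L|x-y|^s,\qquad 1/L\le\rho\le L .$$
Either density may vanish, so mode dropping and mode invention are allowed. We write $\mathcal R_n^{(k)}$ for the infimum of $\sup_{\mathcal H}\mathbb E\|\hat\alpha-\alpha\|$ over graph estimators, and $\mathcal R_n^{\rm full}$ for the infimum over all estimators.

The parameters $k,d,s,L$ are fixed as $n\to\infty$. Unless stated otherwise, the positive constants $c,C$ depend only on them.

### 2.2 Estimators based on neighbors

**Fixed $k$.** The nearest-neighbor error brackets the Bayes error without determining it (Cover and Hart, 1967). Wisler et al. (2018) use the label counts among $k$ neighbors to estimate polynomial approximations of divergences. For entropy, a fixed $k$ gives nearly minimax rates (Jiao et al., 2018), through an estimator that uses distances and an identity specific to the logarithm.

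**Growing neighborhoods.** Sykes et al. (2025) bound the error of a kernel plug-in estimate of $\alpha_\lambda$ by $O((1+\lambda)n^{-1/(d+2)})$, for sub-Gaussian densities with one Sobolev derivative. For $s=1$, our estimator has the same exponent on $\mathcal H$. Averaging labels along a graph also appears in the geodesic regression of Moscovich et al. (2017), which uses a weighted graph dense enough to approximate geodesic distances.

### 2.3 Percolation of neighbor graphs

Häggström and Meester (1996) proved that the undirected kNN graph of a Poisson process has no infinite component for $k=1$. It has one for large $k$ when $d\ge2$, and for $k=2$ when $d$ is large. Balister and Bollobás (2013) studied directed variants.

We use the idea of Häggström and Meester that a high-dimensional neighbor graph resembles a branching random walk. An infinite component is not enough here, since it only guarantees $R$ points within $R$ steps. The optimal exponent calls for growth in all $d$ directions.

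## 3 Estimation from a fixed number of neighbors

### 3.1 Voting along the graph

Fix integers $m,R$ and a number $\tau_0\in(0,1/2]$. Perform the following steps independently for each vertex $i$.

1. Draw $\tau$ uniformly in $[\tau_0/2,\tau_0]$. Erase each vertex of $G_k$, including $i$, independently with probability $\tau$. Edges are not recomputed.
2. Run a breadth-first search from $i$ through unerased vertices, following directed edges and ignoring labels. Stop at depth $R$, or once $m$ vertices have been visited.
3. If $m$ vertices were visited, set $W_i=1$ and let $\hat\eta_i$ be the mean of their labels. We then call $i$ *accepted*. Otherwise set $W_i=0$.

With the convention $0/0=0$, the estimator is
$$\hat\alpha^{\rm hop}_\lambda=\frac{2\sum_iW_i\min(\lambda\hat\eta_i,\,1-\hat\eta_i)}{\sum_iW_i}. \tag{2}$$

**Rejection.** From a tight group of $k+1$ points, nothing else can be reached. Such points cannot collect many votes and are left out. This is harmless only if the probability of acceptance is nearly the same everywhere.

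**Erasure.** By scale invariance, the acceptance probability is the same for all homogeneous Poisson processes. The actual density, however, varies across the region searched. We will show that this variation can be absorbed by a small change in the erasure rate. Averaging over that rate then makes its effect small.

### 3.2 Convergence analysis

Consider the directed kNN graph of a homogeneous Poisson process on $\mathbb R^d$, with a point added at the origin. Erase vertices independently with probability $\tau$. Let $N_\tau(R)$ be the number of vertices reachable from the origin in at most $R$ steps through unerased vertices.

**Theorem 3.1.** *There are absolute constants $d_0$ and $k_0$ with the following property. Suppose that*
$$k\ge2\ \text{ and }\ d\ge d_0,\qquad\text{or}\qquad k\ge k_0\ \text{ and }\ d\ge2. \tag{3}$$
*Then there are $\tau_0\in(0,1/2]$ and $c_0>0$, depending only on $k,d$, such that*
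$$\mathbb P\big(N_\tau(R)\ge c_0R^d\big)\ge c_0\qquad\text{for all } R\ge1,\ \tau\le\tau_0 .$$

The proof is in Appendix A. In high dimension, a path occasionally has a choice between two new neighbors, and these choices are enough to steer it. Steering takes polynomially many steps in $d$, while a collision with any given earlier point is exponentially unlikely. This lets us build a supercritical percolation cluster of $\mathbb Z^d$ inside the graph.

**Theorem 3.2.** *Assume (3). In (2), take $\tau_0$ from Theorem 3.1, $m=\lceil n^{2s/(2s+d)}\rceil$ and $R=\lceil(m/c_0)^{1/d}\rceil$. For all large $n$,*
$$\frac{c\,n^{-s/(2s+d)}}{\log n}\le\mathcal R_n^{\rm full}\le\mathcal R_n^{(k)}\le\sup_{\mathcal H}\mathbb E\|\hat\alpha^{\rm hop}-\alpha\|\le C\,n^{-s/(2s+d)}(\log n)^{3/2}.$$

The upper bound is proved in Appendix B. The lower bound adapts the classical argument of Lepski et al. (1999) and is included in Appendix C.

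### 3.3 The case of one neighbor

**Theorem 3.3.** *Suppose that $k=1$, or that $d=1$ and $k$ is any fixed integer. For every $\varepsilon>0$, we have $\mathcal R_n^{(k)}\ge n^{-\varepsilon}$ for all large $n$.*

The proof is in Appendix D. It shows that the graph cannot reliably identify more than $n^{o(1)}$ bits encoded in the curve, whereas a polynomial rate would identify polynomially many.

For every fixed $d\ge d_0$, Theorems 3.2 and 3.3 determine the minimax exponent on $\mathcal H$ for all $k$:
$$\lim_{n\to\infty}\frac{-\log\mathcal R_n^{(k)}}{\log n}=\begin{cases}0,&k=1,\\[2pt] s/(2s+d),&k\ge2.\end{cases}$$

The obstruction at $k=1$ concerns only the rate.

**Proposition 3.4.** *For every fixed $k\ge1$, there is a graph estimator such that $\|\hat\alpha-\alpha\|\to0$ in probability, for every $d$ and every pair of densities on $\mathbb R^d$.*

The proof is in Appendix E.

## 4 Discussion and perspectives

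**Scope.** The number of votes $m$ still grows with $n$. What stays bounded is the number of neighbors that must be found and stored for each point. The curse of dimensionality remains, as the lower bound shows it must. The results are asymptotic, and we report no experiments.

**The constants $d_0$ and $k_0$.** We have not optimized them, and we do not claim that the proof covers $k=2$ at $d=64$ or $d=2048$. Appendix B uses (3) only through $d\ge2$ and the conclusion of Theorem 3.1. Any improvement of that percolation statement therefore carries over to estimation.

**Other models.** Smoothness $s>1$ and distributions on manifolds are not covered. For manifolds, Lemma B.1 would have to handle perturbations of the metric as well as of the density.

## 5 Conclusion

A vote among $k$ neighbors needs $k\to\infty$ to recover the PR curve, but the $k$-nearest-neighbor graph determines the curve of any two densities asymptotically at fixed $k$. On the Hölder class $\mathcal H$ in high dimension, the cost of fixing $k$ is known exactly at the level of exponents. One neighbor allows no polynomial rate, and two neighbors give the exponent of the complete data set.

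## A Proof of Theorem 3.1: volume growth

### A.1 Reduction to a lattice

Consider bond percolation with parameter $3/4$ on $\mathbb Z^d$, $d\ge2$, and let $D$ be the distance along open bonds. This model is supercritical, so $\inf_x\mathbb P(D(0,x)<\infty)>0$ (Grimmett, 1999). Antal and Pisztora (1996) proved that $\mathbb P(C|x|_1<D(0,x)<\infty)$ decays exponentially in $|x|_1$, for a suitable $C$.

Hence $\#\{x:D(0,x)\le j\}$ has mean at least $cj^d$. Since it is at most $(2j+1)^d$, we obtain, with a smaller $c$,
$$\mathbb P\big(\#\{x:D(0,x)\le j\}\ge cj^d\big)\ge c\qquad\text{for all }j\ge1. \tag{4}$$

We will couple the graph with this model so that, after an initial step of positive probability, each site at distance $j$ has its own vertex reachable within $C(j+1)$ steps. The theorem then follows from (4) for large $R$. For bounded $R$, the origin alone suffices after decreasing $c_0$. By monotonicity we may take $\tau=\tau_0$.

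### A.2 Two neighbors in high dimension

Increasing $k$ only adds edges, so let $k=2$. In this subsection, constants are absolute. Scale the process so that a ball of radius $u$ contains $u^d$ points on average, and set $\tau_0=d^{-4}$ and $\ell=d^2$. The construction is a dynamic renormalization in the sense of Grimmett and Marstrand (1990).

**Probes.** We reveal the process in successive balls of radius at most $1.1$, each centered at a known point. Initially only the origin is known. A *tip* is a known point $y$ such that:

- it is reachable from the origin through unerased vertices, and has not been used as a center;
- its *parent*, the center from which it was found, is at distance at least $0.9$ (the origin has no parent);
- every other known point is at distance more than $1.2$.

To *probe* a tip $y$, take the true process in the unrevealed part of $B(y,1.1)$, and complete it elsewhere by an independent Poisson process of fictitious points. By the strong Markov property of the Poisson process, the union is a Poisson process independent of the past. Its two points closest to $y$ are
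$$y_j=y+T_j^{1/d}\xi_j,\qquad j=1,2.$$
Here $T_1<T_2$ are the first arrival times of a unit Poisson process on the half-line, and $\xi_1,\xi_2$ are independent uniform unit vectors. These variables are i.i.d. across probes. Reveal the true points, and their erasure marks, in the closed ball of radius $\min(1.1,T_2^{1/d})$ around $y$.

Call the probe *clean* if:

- both radii $T_j^{1/d}$ lie in $[0.9,1.1]$;
- $y_1$ and $y_2$ are at distance more than $1.2$ from each other and from all previously known points other than $y$;
- neither point is erased.

In a clean probe, $y_1$ and $y_2$ lie outside the previously revealed balls, so they are true points. The only other true points in the new ball are $y$ and possibly its parent. Therefore $y\to y_1$ is an edge. So is $y\to y_2$, if the parent is farther from $y$ than $y_2$. The endpoints of these edges become tips, and all other tips remain tips.

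Let $z\ne y$ be a known point, so that $|z-y|\ge0.9$. If $u=T_j^{1/d}\ge0.9$ and $\langle\xi_j,z-y\rangle\le0.1|z-y|$, then
$$|y_j-z|^2\ge0.9\,(u^2+|z-y|^2)\ge1.458>1.2^2 .$$
The condition on $\xi_j$ fails with probability at most $e^{-d/200}$, by the spherical cap bound $\mathbb P(\langle\xi,e\rangle>t)\le e^{-dt^2/2}$ for a unit vector $e$. The same computation applies to $|y_1-y_2|$. Also, $\mathbb P(T_1<0.9^d)\le0.9^d$ and $\mathbb P(T_2>1.1^d)\le2\cdot1.1^{-d}$. If at most $N$ known points lie within distance $3$ of $y$, it follows that
$$\mathbb P(\text{the probe is not clean}\mid\text{past})\le(2N+4)e^{-d/200}+2\tau_0. \tag{5}$$

**Moves.** A *move* in a unit direction $e$ consists of probing $y$ and then probing $y_1$. Primes denote the variables of the second probe. The move *forks* if $T_1>1>T_2'$, which has probability $\pi_0=\exp(-1)(1-2\exp(-1))>0$. If both probes are clean and the move forks, then $y_1'$ and $y_2'$ are both tips.

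Without a fork, continue from $y_1'$. With a fork, continue from the point $y_j'$ with the larger $\langle\xi'_j,e\rangle$. The displacement is a function of the probe variables alone, and its second moment is at most $C$. By symmetry its mean is $\mu e$, where
$$\mu=\mathbb E\Big[\mathbb 1_{\rm fork}\frac{(T_1')^{1/d}+(T_2')^{1/d}}2\Big]\ \mathbb E\max_{j=1,2}\langle\xi_j',e\rangle\ \in\ [c/\sqrt d,\,1].$$

Moves give two operations.

*Sending* a tip $y$ to a target $x$ with $|x-y|\le\ell$ consists of $\lfloor|x-y|/\mu\rfloor\le Cd^{5/2}$ moves in the direction of $x-y$. It fails if the position after some move is more than $\ell/200$ from its mean. By Doob's inequality, this has probability at most $Cd^{5/2}/\ell^2=Cd^{-3/2}$. Otherwise the final position is within $\ell/100$ of $x$, for large $d$.

*Duplicating* a tip consists of moving until the first fork and keeping both tips. It fails if there is no fork within $\lceil\sqrt d\rceil$ moves. This has probability at most $(1-\pi_0)^{\sqrt d}$.

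**Lattice bonds.** The *ports* of a site $w\in\mathbb Z^d$ are the $2d$ points $\ell(w+e/3)$, where $e$ is a signed coordinate vector. To *equip* $w$, start from a tip within $\ell/100$ of $\ell w$. Perform $2d-1$ duplications, which displace the tips by $O(d^{3/2})$, and then send one tip to each port.

Suppose that $v$ is equipped and $w=v+e$ is not. To *test* the bond $vw$, send the tip waiting near $\ell(v+e/3)$ to $\ell w$, and then equip $w$. Abort at the first failed operation or probe that is not clean. A test uses at most $Cd^{7/2}$ probes.

For large $d$, everything revealed by a test, whether or not it succeeds, lies within $\ell/10$ of the union of segments
$$[\ell(v+e/3),\ell w]\ \cup\ \bigcup_{e'}[\ell w,\ell(w+e'/3)].$$
This union is at distance at least $\ell/3$ from every port of a previously equipped site, except the port being used. So the tips waiting at those ports remain tips.

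Everything revealed also lies within $0.8\ell$ of $\ell w$. An earlier test can therefore come within distance $3$ of this one only if its target $w'$ satisfies $|w-w'|_1\le2$. Each bond will be tested at most once, so there are at most $Cd^3$ such tests, and (5) holds with $N\le Cd^{13/2}$. Given any past, the test fails with probability at most
$$Cd^{10}e^{-d/200}+Cd^{7/2}\tau_0+Cd^{-1/2}+2d(1-\pi_0)^{\sqrt d}.$$
This is at most $1/4$ once $d\ge d_0$.

By the same bound, the origin is unerased and the site $0$ is equipped with probability at least $1/2$. On this event, test bonds from equipped to unequipped sites in breadth-first order. Using extra randomness, discard some successful tests, so that each test is retained with conditional probability exactly $3/4$. Only retained tests count as equipping their target.

This exploration has the law of the breadth-first exploration of bond percolation with parameter $3/4$. A site at distance $j$ has its own tips, reachable within $Cd^{7/2}(j+1)$ steps. This is the required coupling.

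### A.3 The remaining dimensions

Fix $2\le d<d_0$ and let $\tau_0=1/2$. Tile space by cubes of side $a$. Group them into blocks with $b=4d+1$ cubes per side, one block being centered at the origin. Call a block *good* if each of its cubes contains at least one unerased Poisson point, and at most $(k-1)/(2b^d)$ Poisson points in all.

Blocks are good independently. The probability of being good can be made arbitrarily close to $1$ by choosing first $a$ and then $k$ large.

Take two good blocks sharing a face, and the row of cubes joining their centers. Points in equal or consecutive cubes of the row are within distance $2a\sqrt d$. The ball of this radius around either point lies inside the two blocks, which contain at most $k$ points including the origin. So these points are joined by edges. The row can thus be crossed in $b$ steps through unerased points.

Declare a bond open if both its blocks are good. These bonds have a fixed range of dependence. By Liggett et al. (1997), such a field dominates independent bonds of parameter $3/4$ once its marginals are close enough to $1$. The origin is unerased independently with probability $1/2$. This gives the coupling for all $k\ge k_0(d)$, and we take $k_0=\max(2,\max_{2\le d<d_0}k_0(d))$. ∎

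## B Proof of Theorem 3.2: upper bound

### B.1 Stability of acceptance

The graph *truncated at $r$* keeps only the edges of length at most $r$. In this graph, acceptance of a point $z$ depends only on the points in $B(z,h)$, where $h=Rr$.

For an intensity $\Lambda$ on this ball, add $z$ to a Poisson process of intensity $\Lambda$. Let $w(\Lambda,\tau)$ be the probability that $z$ is accepted in the truncated graph at erasure rate $\tau$. Let $\bar w(\Lambda)$ be its average over $\tau\in[\tau_0/2,\tau_0]$.

The following bound does not depend on $m$ or $R$. Its proof uses the method of differential inequalities of Aizenman and Grimmett (1991).

**Lemma B.1.** *Suppose that $|\Lambda_1-\Lambda_0|\le\varepsilon\min(\Lambda_0,\Lambda_1)$. Suppose also that both intensities give mass at most $M$ to every ball of radius $r$, where $M\ge1$. Then*
$$|\bar w(\Lambda_1)-\bar w(\Lambda_0)|\le C(k,d,\tau_0)\,\varepsilon M .$$

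*Proof.* Condition on a configuration of intensity $\Lambda_0$, with $z$ added. For each vertex $v$, let $B_v$ be the open ball around $v$ whose radius is the smaller of $r$ and the distance to its $k$-th neighbor.

Any point $x$ lies in at most $\Delta=\Delta(k,d)$ of these balls, by the cone argument of Stone (1977). Indeed, cover space by finitely many cones with apex $x$ and angular diameter $60^\circ$. Among $k+1$ vertices in one cone, the one farthest from $x$ is at least as close to each of the other $k$ as it is to $x$. So its ball does not contain $x$.

A process of intensity $\Lambda_1$ is obtained by deleting points independently with probability at most $\varepsilon$, and adding a Poisson process of intensity at most $\varepsilon\Lambda_0$. An edge $v\to v'$ survives if its endpoints are not deleted and no point is added in $B_v$.

In the fixed original graph, erase vertices in two ways. First use independent coins of probability $\tau$. Then also erase every $v$ whose ball $B_v$ is hit by a Poisson process of intensity $t\varepsilon\Lambda_0$. Let $\Phi(\tau,t)$ be the probability that $z$ is accepted. Acceptance is preserved by adding vertices and edges, so
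$$w(\Lambda_1,\tau)\ge\mathbb E\,\Phi(\tau+\varepsilon,1),\qquad w(\Lambda_0,\tau)=\mathbb E\,\Phi(\tau,0). \tag{6}$$

Let $I_v$ be the probability that changing the coin of $v$ changes the acceptance of $z$. Russo's formula gives $-\partial_\tau\Phi=\sum_vI_v$.

Adding a point $x$ to the hitting process amounts to setting the coins of $\{v:x\in B_v\}$ to "erase". Do this one coin at a time. At each stage we condition on at most $\Delta$ coins, which is an event of probability at least $\tau^\Delta$. The acceptance probability therefore drops by at most $\tau^{-\Delta}\sum_{v:x\in B_v}I_v$. Integrating against $\varepsilon\Lambda_0(x)\,dx$ gives
$$-\partial_t\Phi\le\varepsilon M\tau^{-\Delta}\,(-\partial_\tau\Phi).$$

Put $\varepsilon'=\varepsilon M(2/\tau_0)^\Delta\ge\varepsilon$. We may assume $\varepsilon'\le1/4$, since otherwise the lemma is trivial. For $\tau\in[\tau_0/2,\tau_0]$, the function
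$$t\mapsto\Phi\big(\tau+\varepsilon+(1-t)\varepsilon',\,t\big)$$
is then nondecreasing on $[0,1]$. By (6), $w(\Lambda_1,\tau)\ge w(\Lambda_0,\tau+2\varepsilon')$. Averaging over $\tau$ gives $\bar w(\Lambda_1)\ge\bar w(\Lambda_0)-4\varepsilon'/\tau_0$. Exchanging the two intensities completes the proof. ∎

### B.2 The risk bound

Let $r=(C_1\log n/n)^{1/d}$, with $C_1$ large. By the binomial lower tail, all edges have length at most $r$, except with probability $O(1/n)$. The loss is bounded, so we may compute (2) in the truncated graph. Note that
$$h=Rr\le Cn^{-1/(2s+d)}(\log n)^{1/d}.$$

**Acceptance is nearly uniform.** Let $\theta$ be the acceptance probability of the origin in the untruncated homogeneous Poisson graph. By scaling, $\theta$ does not depend on the intensity. By Theorem 3.1, $\theta\ge c_0$.

Let $w(z)=\bar w(n\rho)$, computed at $z$. Suppose that $B(z,h)\subset[0,1]^d$. We apply Lemma B.1 to $n\rho$ and the constant intensity $n\rho(z)$, with $\varepsilon=L^2h^s$ and $M=C\log n$. For the constant intensity, truncation changes the acceptance probability by $O(1/n)$. Hence $|w(z)-\theta|\le Ch^s\log n$. The remaining points $z$ have mass at most $Ch$, so
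$$\int|w-\theta|\,\rho\le Ch^s\log n. \tag{7}$$

**Fluctuations.** The total variation distance between ${\rm Bin}(n,u)$ and ${\rm Poi}(nu)$ is at most $u$ (Barbour and Hall, 1984). Apply this to the other sample points in one or two balls of radius $h$. We obtain
$$\mathbb E[W_1\mid Z_1=z]=w(z)+O(h^d),$$
and, when $|z-z'|>2h$,
$$\mathbb E[W_1W_2\mid Z_1=z,Z_2=z']=w(z)w(z')+O(h^d).$$
Closer pairs have probability $O(h^d)$, and $1/n\le h^d$. For any measurable $\varphi$ with values in $[0,1]$, the variance of $n^{-1}\sum_iW_i\varphi(Z_i)$ is therefore $O(h^d)$. Since $h^{d/2}\le h^s$, (7) gives
$$\mathbb E\Big|\frac1n\sum_iW_i\varphi(Z_i)-\theta\int\varphi\rho\Big|\le Ch^s\log n. \tag{8}$$

**Votes.** Given the positions and erasures, the labels are independent. The voters of an accepted point lie within distance $h$ of it, and $\eta$ is $s$-Hölder. Thus
$$\mathbb E\,W_i|\hat\eta_i-\eta(Z_i)|\le Ch^s+m^{-1/2}. \tag{9}$$

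**Conclusion.** Each $g_t$ is 1-Lipschitz, and
$$g_t(y)=\int_0^1(\mathbb 1_{u<t}-t)\,\mathbb 1_{u<y}\,du .$$
Put $F(t)=n^{-1}\sum_iW_ig_t(\hat\eta_i)$. Using (9), and integrating (8) over $u$ with $\varphi=\mathbb 1_{\eta>u}$, we get
$$\mathbb E\sup_t|F(t)-\theta A(t)|\le Ch^s\log n+m^{-1/2}.$$

Let $\bar W=n^{-1}\sum_iW_i$ and $\hat A=F/\bar W\in[0,1]$. Then
$$\theta|\hat A(t)-A(t)|\le|\bar W-\theta|+|F(t)-\theta A(t)|.$$
Now use (8) with $\varphi=1$, together with $\theta\ge c_0$ and (1). The risk is at most $Cn^{-s/(2s+d)}(\log n)^{1+s/d}$, and $s/d\le1/2$. ∎

## C Proof of Theorem 3.2: lower bound

Take $p=1+f$ and $q=1-f$, with $\int f=0$ and $|f|\le1$. The positions are uniform, the sign $\sigma_i=2U_i-1$ has conditional mean $f(Z_i)$, and $\alpha_1=1-\int|f|$.

Let $K=2\lceil\log n\rceil$. By Cai and Low (2011, Lemma 1), there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $K$, and whose first absolute moments differ by at least $c/K$.

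Divide the cube into $J^d$ equal cells, where $J=\lceil n^{1/(2s+d)}\rceil$. Fix a nonzero Lipschitz function $\psi$ on $[0,1]^d$ that vanishes on the boundary, with $\int\psi=0$ and $|\psi|\le1$. Let $\psi_j$ be its copy on cell $j$, obtained by rescaling the argument. Set
$$f=a\sum_j\xi_j\psi_j,\qquad a=c_1J^{-s},$$
where the $\xi_j$ are i.i.d. with law $\nu_0$ or $\nu_1$. For small $c_1\le1$, these pairs belong to $\mathcal H$.

Condition on the positions, and suppose that cell $j$ contains $N_j$ points. Relative to fair signs, its signs have density $\mathbb E_\xi\prod_i(1+a\xi\sigma_i\psi_j(Z_i))$. Products of signs are orthonormal and the moments agree up to order $K$. So the squared $L^2$ distance between the two densities is at most $4\sum_{l>K}\binom{N_j}{l}a^{2l}$. Its expectation is at most
$$4\sum_{l>K}\frac{(nJ^{-d}a^2)^l}{l!}\le\frac4{K!}.$$
Summing over cells, the two laws of the data are at total variation distance at most $J^d/\sqrt{K!}\to0$.

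Under the two priors, the means of $\int|f|$ differ by at least $ca/K$, and its standard deviations are at most $aJ^{-d/2}=o(a/K)$. An estimator of $\alpha_1$ with risk $o(a/K)$ along a subsequence would distinguish the two laws, which is impossible. Hence $\mathcal R_n^{\rm full}\ge ca/K$ for large $n$. ∎

## D Proof of Theorem 3.3: no polynomial rate

Fix $0<\varepsilon<1/d$ and let $J=\lceil n^\varepsilon\rceil$. It suffices to show that $\mathcal R_n^{(k)}\ge1/(1000J^2)$ for large $n$. Below, "polylog" means at most a fixed power of $\log n$.

**Encoding bits in the curve.** For $\zeta\in\{0,1\}^J$, take $p=1+f_\zeta$ and $q=1-f_\zeta$. The function $f_\zeta$ depends only on the first coordinate, is odd about $1/2$, and interpolates linearly between the values
$$f_\zeta\Big(\frac12+\frac{i}{4J}\Big)=\begin{cases}\dfrac{i}{12J},&i=0,2,\dots,2J,\\[8pt]\dfrac{i+\zeta_j/2}{12J},&i=2j-1.\end{cases}$$
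Its slopes lie in $[1/6,1/2]$ and $|f_\zeta|\le1/6$, so the pair belongs to $\mathcal H$.

For $t_j=1/2+j/(12J)$, the difference $A(t_j)-A(t_{j-1})$ equals $\zeta_j/(192J^2)$ plus a number independent of $\zeta$. By Markov's inequality, an estimator with risk below $1/(1000J^2)$ yields a guess $\hat\zeta$ that equals $\zeta$ with probability at least $1/2$. By exchangeability, we may take $\hat\zeta$ to be a randomized function of the isomorphism class of the labeled graph.

Suppose that such a guess exists. Draw $\zeta$ uniformly, and replace the sample by a Poisson process $\omega$ of intensity $n$ on the cube. Then
$$\mathbb P(\#\omega=n,\ \hat\zeta=\zeta)\ge c/\sqrt n. \tag{10}$$
We show that this probability is $O(1/n)$. We may discard events of probability $O(1/n)$, and so we use the graph truncated at $r=(C_1\log n/n)^{1/d}$.

**Large components are rare.** Components are taken without regard to orientation. Call a component *large* if it has more than $K=\lfloor\sqrt{\log n}\rfloor$ vertices, and *small* otherwise.

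Divide the cube into equal cells of side between $(K+1)r$ and $2(K+1)r$, with a multiple of $4J$ cells per side. Distances between cells are measured in the sup norm of this grid. A cell is *bad* if it contains a vertex of a large component. This event depends only on the cells within distance $1$, which contain polylog points on average.

We claim that a cell is bad with probability at most $e^{-cx}$, where $x=c_1K^{1/(d+1)}$ and $c_1$ is small. Note that $x/\log\log n\to\infty$.

For $k=1$, let $u=(x/n)^{1/d}$ and $j=\lceil C_2x\rceil$, with $C_2$ large. Each of the following properties fails at a given sample point with probability at most $e^{-cx}$.

1. Its nearest neighbor is within distance $u$.
2. It starts no sequence of $j$ steps through distinct points whose lengths are decreasing and at most $u$. Indeed, the expected number of such sequences is at most $(Cx)^j/j!$.
3. The ball of radius $ju$ around it contains at most $K$ points. Indeed, the mean is $O(x^{d+1})\le K/4$ for small $c_1$.

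By a union bound, all points in the cell and its adjacent cells have these properties, except with probability $e^{-cx}$. In a connected set of $K+1$ vertices, some vertex is reachable from all the others, because out-degrees are at most one. Edge lengths decrease along directed paths through distinct vertices. Properties 1 and 2 place the set within distance $ju$ of that vertex, which contradicts property 3.

For $d=1$, consider a gap between consecutive points that exceeds both the sum of the $k$ preceding gaps and the sum of the $k$ following gaps. No edge crosses it. Disjoint groups of $2k+1$ gaps have this form independently, with a fixed positive probability. A large component spans at least $K/2$ gaps on one side of any of its vertices, which has probability at most $e^{-cK}$. This proves the claim.

**Clusters.** Let $w=\lceil\log n\rceil$. Link bad cells at distance at most $20w$, and call the resulting connected sets *clusters*. Every large component lies in one cluster. The large components of a cluster are determined by the cells within distance $1$ of it.

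There are at most $(Cw^d)^j$ linked sets of $j$ cells, up to translation. Each contains at least $j/5^d$ cells that are bad independently. A union bound shows that, except with probability $O(1/n)$, every cluster has at most $C\log n/x$ cells.

Call a linked set of at most this size a *candidate*. Give two candidates the same *shape* if a translation matches them and also matches their $(20w+1)$-neighborhoods within the cube. There are $n^{o(1)}$ shapes and at most $n^{1+o(1)}$ candidates.

Let $E_{\mathcal C}$ be the event that the candidate $\mathcal C$ is a cluster. Discard the candidates with $\mathbb P(E_{\mathcal C})<n^{-3}$. The probability that any of them occurs is $O(1/n)$.

**Making the contents independent.** For each remaining candidate, take an independent configuration $\omega^{\mathcal C}$ with the law of $\omega$ given $E_{\mathcal C}$. We transplant its content into $\omega$ by a swap, in the spirit of disagreement percolation (van den Berg, 1993).

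For $1\le j\le w$, let $V_j$ be the set of cells within distance $5j$ of $\mathcal C$. Call $j$ *safe* if, after exchanging $\omega$ and $\omega^{\mathcal C}$ on $V_j$, neither configuration has a bad cell at distance $5j$ or $5j+1$ from $\mathcal C$.

Safety of $j$ depends only on cells at distances $5j-1,\dots,5j+2$. For two independent unconditioned configurations, these events are therefore independent. Each fails with probability at most ${\rm polylog}\cdot e^{-cx}\le e^{-6}$. Allowing for the conditioning of $\omega^{\mathcal C}$, the probability that no $j$ is safe is at most $n^3e^{-6w}\le n^{-3}$.

If $\omega\in E_{\mathcal C}$ and some $j$ is safe, exchange the two configurations on $V_j$ for the largest safe $j$. Otherwise do nothing. This map preserves the set of bad cells of both configurations. It is also an involution: larger indices remain unsafe, and $j$ remains safe because exchanging again restores the originals. Each fixed exchange preserves the product of the two Poisson laws. Hence the map preserves the joint law of $(\omega,\omega^{\mathcal C})$.

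Apply these maps to all candidates in turn. The exchanged regions of distinct clusters are disjoint. We obtain a Poisson configuration $\tilde\omega$ with the same clusters as $\omega$. Except with probability $O(1/n)$, it agrees with $\omega^{\mathcal C}$ within distance $1$ of each cluster $\mathcal C$. From now on, $\tilde\omega$ is the sample.

**Describing the labels.** Except with probability $O(1/n)$, every cluster contains at most $N$ points, for a deterministic polylog $N$. A cluster is narrower than the distance between knots of $f_\zeta$. If $u$ is the first coordinate measured from its left edge, then on the cluster
$$f_\zeta=b_0\psi_0+b_1\psi_1+b_2\psi_2,\qquad(\psi_0,\psi_1,\psi_2)=\big(1,\,u,\,(u-u_*)_+\big).$$
Here $0\le\psi_l\le1$ and $\sum_l|b_l|\le\frac16+\frac12+\frac13=1$. Knots lie on cell boundaries, so $u_*$ has polylog possible values.

Draw $N$ independent instructions for the cluster. With probability $|b_l|$, an instruction says to draw a sign with mean ${\rm sgn}(b_l)\psi_l$. With the remaining probability, it says to draw a fair sign. Assign instructions to the points of the cluster by a uniformly random injection. This gives independent signs $2U-1$ with the correct means $f_\zeta$. Points outside clusters are labeled directly.

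The *tag* of a cluster consists of $u_*$, the signs of the $b_l$, and the number of instructions of each kind. There are polylog possible tags. Given the tag, the labeling procedure does not involve $\zeta$ or the location of the cluster.

**Counting.** Define three statistics.

- $T$ lists the number of clusters with each shape and tag.
- $S$ lists the number of small components of each labeled isomorphism type. There are $\exp(O(K\log K))=n^{o(1)}$ types.
- $Y$ is the multiset of labeled large components obtained by taking, for each cluster $\mathcal C$, those of $\omega^{\mathcal C}$ lying in $\mathcal C$, labeled by its instructions. A cluster contributes nothing if $\omega^{\mathcal C}$ has more than $N$ points in it.

Outside the discarded events, $(S,Y)$ determines the labeled graph up to isomorphism. The configurations $\omega^{\mathcal C}$ are independent of $\omega$, of $\zeta$ and of the tags. So, given $\zeta$ and $T=t$, the law of $Y$ is a measure $\mathbb Y_t$ that does not depend on $\zeta$.

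When there are $n$ points, $(S,T)$ has at most $(n+1)^{n^{o(1)}}=\exp(n^{o(1)})$ possible values $(\mathsf s,t)$. Therefore
$$\mathbb P(\#\tilde\omega=n,\ \hat\zeta=\zeta)\le O(1/n)+\sum_{\mathsf s,t}2^{-J}\sum_\zeta\mathbb Y_t\big(\hat\zeta(\mathsf s,Y)=\zeta\big)\le O(1/n)+2^{-J}\exp(n^{o(1)}).$$
Since $J\ge n^\varepsilon$, this is $O(1/n)$, contradicting (10). ∎

## E Proof of Proposition 3.4: consistency

The argument combines the method of moments with the local Poisson approximation used by Penrose and Yukich (2003).

For $j\ge1$, run a breadth-first search from each vertex, without erasure and with ties broken at random, until $j$ vertices have been visited. Let $D_j$ be the fraction of searches that succeed. Let $M_j$ be the fraction that succeed and visit only vertices with label $1$.

Let $z$ be a Lebesgue point of $p$ and $q$ with $\rho(z)>0$. Magnify the labeled sample around $z$ by the factor $(n\rho(z))^{1/d}$. On every bounded window, it converges in total variation to a unit Poisson process with independent ${\rm Bernoulli}(\eta(z))$ labels. At two distinct such points, the limits are independent.

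A search for $j$ vertices inspects finitely many neighbor balls, so it is determined by a bounded window with probability arbitrarily close to one. Dominated convergence, applied to first and second moments, gives
$$D_j\to\theta_j,\qquad M_j\to\theta_j\,\mathbb E\,\eta(Z)^j\qquad\text{in }L^2,$$
where $\theta_j$ is the probability of success in the Poisson process. We have $\theta_j>0$. Indeed, a nearly collinear chain of $j$ points with decreasing gaps, in an otherwise empty large ball, is a directed path even for $k=1$. Thus $\hat m_j=M_j/D_j$ converges in probability to $\mathbb E\,\eta(Z)^j$.

Fix an enumeration of the finitely supported probability measures on $[0,1]$ with rational atoms and weights. Let $\hat\pi$ be the first one that minimizes
$$\sum_{j\le n}2^{-j}\Big|\hat m_j-\int y^j\,d\pi(y)\Big|$$
to within $1/n$. At the law of $\eta(Z)$, this criterion tends to zero in probability. The enumerated measures are weakly dense, so every moment of $\hat\pi$ converges in probability to the corresponding moment of that law.

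By the Weierstrass theorem, $\int g_t\,d\hat\pi\to A(t)$ in probability for each $t$. Both sides are 1-Lipschitz in $t$, so the convergence is uniform. Equation (1) gives the required estimator. ∎
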